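# Matching the λ-Return Requires Averaging Θ(log log τ) n-step Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A compound return, or weighted average of $n$-step returns, costs one value-function evaluation for each return in the average. Daley, White, and Machado (2024) therefore proposed replacing the $\lambda$-return with an average of two returns, which still reduces variance. We determine how well any such replacement can perform. We study linear temporal-difference learning from independent trajectories, with realizable features whose time averages shrink within $\tau$ steps. For long horizons, the sample complexity of a $\lambda$-return is of order $\tau$, and no compound return does better. We prove that the best average of $k$ fixed $n$-step returns has sample complexity of order $\tau^{1/(1-(3/4)^k)}$, with upper and lower bounds that match up to absolute constants. Two bootstraps thus cost $\tau^{16/7}$, and $\log_{4/3}\log\tau\pm O(1)$ are necessary and sufficient to match the $\lambda$-return. A doubly logarithmic lower bound also holds for every algorithm that sees the rewards only through returns of fixed lengths. The obstacle is resonance with nearly periodic dynamics, and redrawing the lengths at random removes it.

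## 1 Introduction

Multistep returns are a standard way to speed up value-function learning in reinforcement learning (RL). An $n$-step return evaluates the value function at one future state, whereas a $\lambda$-return evaluates it at all of them (Sutton, 1988; Watkins, 1989). When a neural network is trained from replayed minibatches, each of these *bootstraps* is a forward pass, so only a few are affordable.

Daley et al. (2024a) argued that a few may be enough. Under a model of temporal-difference (TD) errors, they proved that averaging lowers the variance relative to the $n$-step return with the same contraction modulus. They also gave a finite-time upper bound that improves as the variance falls. This led them to Pilar, an average of two $n$-step returns designed to imitate the $\lambda$-return. Their analysis leaves open how close two bootstraps, or $k$ bootstraps, can come to the $\lambda$-return's sample efficiency.

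Other analyses of multistep learning do not, to our knowledge, give lower bounds in terms of the number of bootstraps. Chen et al. (2021) choose $n$ by optimizing an upper bound, and Chen and Maguluri (2026) note that such comparisons need matching lower bounds. Duan and Wainwright (2022) analyze general weights on a single trajectory, but their minimax lower bounds concern unrestricted estimators. Pan and Schölkopf (2026) compare the variance of tabular multistep TD with that of Monte Carlo. Daley et al. (2024b) give experimental evidence in favor of averaging infinitely many returns.

In this paper, we answer the question for every $k$, in the sampling model of Daley et al. (2024a). Let $\tau$ be the number of steps over which the features average out. For long horizons, the optimal dependence of the sample complexity on $\tau$ is as follows.

| Bootstraps | 1 | 2 | 3 | $k$ | unlimited |
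|---|---|---|---|---|---|
| Samples | $\tau^4$ | $\tau^{16/7}$ | $\tau^{64/37}$ | $\tau^{1/(1-(3/4)^k)}$ | $\tau$ |

These gaps come from an effect that variance and contraction modulus do not capture. If a feature nearly repeats itself after $n$ steps, then the $n$-step target contains nearly the same error as the prediction it should correct, and the learning signal vanishes. We call this *resonance*. Any few lengths resonate simultaneously on some simple cyclic problem.

We also extend the lower bound beyond TD learning. Finally, we show that an average of two returns with *random* lengths attains the rate of the $\lambda$-return with the same number of evaluations as Pilar.

## 2 Background

We consider a finite Markov reward process (MRP) induced by a fixed policy $\pi$. Given $S_i$, the pair $(R_{i+1},S_{i+1})$ is drawn independently of the past. The chain is irreducible and aperiodic, and trajectories start from its stationary distribution. The discount factor is $\gamma\in(0,1)$, the horizon is $H=1/(1-\gamma)$, and the value function is $v_\pi$.

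Given an estimate $v$, the $n$-step return is
$$G^{(n)}=\sum_{i<n}\gamma^iR_{i+1}+\gamma^nv(S_n).$$
We call $n$ its *depth* and write $G^{(\infty)}$ for the Monte Carlo return. A compound return is $G^{c}=\sum_{1\le n\le\infty}c_nG^{(n)}$, where the weights are nonnegative and sum to one.

We say that $G^c$ is a **$k$-bootstrap return** if at most $k$ finite depths have positive weight. The Monte Carlo return needs no bootstrap, so it is not counted. The $\lambda$-return has $c_n=(1-\lambda)\lambda^{n-1}$, and $\lambda=1$ denotes the Monte Carlo return.

For finite $n\ge1$ and $i\ge0$, define
$$a_n=c_n\gamma^n,\qquad \beta=\sum_n a_n,\qquad h_i=\sum_{i<n\le\infty}c_n,\qquad w_i=\gamma^ih_i,\qquad V(c)=\sum_{i\ge0}w_i^2 .$$
The number $\beta$ is the contraction modulus. Let $\delta_i=R_{i+1}+\gamma v_\pi(S_{i+1})-v_\pi(S_i)$. When $v=v_\pi$, telescoping gives
$$G^c-v_\pi(S_0)=\sum_{i\ge0}w_i\delta_i. \tag{1}$$
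The $\delta_i$ are martingale differences. If each has conditional variance $\kappa$, the return has variance $\kappa V(c)$. This is the variance model of Daley et al. (2024a) with zero correlation. Note that $V(c)\ge1$.

We use linear estimates $v_\theta(s)=\phi(s)^\top\theta$ with $\theta\in\mathbb R^d$. We adopt the i.i.d. state model of Bhandari et al. (2018) and Daley et al. (2024a), an idealization of experience replay. Starting from $\theta_0=0$, iteration $t$ draws a fresh trajectory, computes $G^c$ from $v_{\theta_t}$, and sets
$$\theta_{t+1}=\theta_t+\alpha_t\big(G^c-v_{\theta_t}(S_0)\big)\phi(S_0). \tag{2}$$
After $T$ trajectories, the output is $\bar\theta=\sum_{t=0}^T\omega_t\theta_t$, where $\sum_t\omega_t=1$. A *schedule* is any deterministic choice of the $\alpha_t$ and $\omega_t$. This covers the last iterate and the usual forms of iterate averaging.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only. We write $\langle y\rangle$ for the distance from $y$ to the nearest integer, and repeatedly use
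$$8\langle y\rangle^2\le1-\cos(2\pi y)\le2\pi^2\langle y\rangle^2. \tag{3}$$

## 3 Sample-Complexity Analysis

The aim of this section is to find the smallest worst-case error attainable with $k$ bootstraps (Theorem 3.7). We first reduce the error of a return to a ratio of noise to signal (Section 3.1). We then show that a few depths always share a resonant frequency (Section 3.2), which leads to the main result (Section 3.3). The last two subsections treat arbitrary algorithms and Pilar.

### 3.1 Characterizing the Error of a Return

Fix $\gamma$, a dimension $d\ge1$, constants $B,\kappa>0$, and an integer $\tau\ge2$. Let $\mathcal M_\tau$ be the class of MRPs with features that satisfy three assumptions.

**Assumption 3.1** (Features). $\mathbb E[\phi(S_0)\phi(S_0)^\top]=I$ and $\|\phi(s)\|^2\le2d$ for all $s$. Moreover, $v_\pi=v_{\theta^*}$ for some $\|\theta^*\|\le B$.

**Assumption 3.2** (Noise). $\mathbb E[\delta_0^2\mid S_0=s]\le\kappa$ for all $s$.

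**Assumption 3.3** (Averaging time). Every $u$ in the span of the features satisfies
$$\mathbb E\Big[\Big(\frac1\tau\sum_{i<\tau}u(S_i)\Big)^2\Big]\le\frac12\,\mathbb E[u(S_0)^2].$$

By Assumption 3.1, $\|\theta-\theta^*\|^2$ is the mean squared value error. Assumption 3.3 excludes a constant feature, but any mean-zero features satisfy it for large enough $\tau$. It does not require the chain to mix within $\tau$ steps. For example, a feature that oscillates with the phase of a walking gait averages out after about one stride.

We measure a return by its worst-case error under the best schedule:
$$\mathcal E_T(c)=\inf_{\text{schedule}}\ \sup_{\mathcal M_\tau}\ \mathbb E\|\bar\theta-\theta^*\|^2 .$$
The strength of the return's learning signal on a given problem is its *curvature*,
$$\min_{\|e\|=1}\Big\{1-\sum_na_n\,\mathbb E[v_e(S_0)v_e(S_n)]\Big\}\ \in\ [1-\beta,\,1+\beta]. \tag{4}$$
The analysis of Daley et al. (2024a) uses only the lower bound $1-\beta$. Keeping the curvature itself gives the following variant of the standard descent argument (Bhandari et al., 2018).

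**Lemma 3.4** (Upper bound). *Suppose the curvature is at least $\mu>0$, and let $V=V(c)$. With $\alpha_t=2/(\mu t+16d)$,*
$$\mathbb E\|\theta_T-\theta^*\|^2\le\frac{8d\kappa V}{\mu^2T}+\frac{256\,d^2B^2}{\mu^2T^2}.$$
*The bound also holds for i.i.d. random weights drawn independently of the trajectories, with $V=\mathbb E[V(c)]$ and the curvature computed from $\mathbb E[c]$.*

*Proof.* See Appendix A.1. ∎

All of our lower bounds use one family of **cycle problems**. The state space is $\mathbb Z_\tau^d$. With probability $1-\eta$, every coordinate increases by one. Otherwise, the state is redrawn uniformly. Here $\eta$ is any number in $(0,\tau^{-4}]$. For a *frequency* $x\in\{1/\tau,\dots,(\tau-1)/\tau\}$ and a parameter $\|\theta^*\|\le B$, the features and rewards are
$$\phi_j(s)=\cos(2\pi xs_j)+\sin(2\pi xs_j),\qquad R_{i+1}=v_{\theta^*}(S_i)-\gamma v_{\theta^*}(S_{i+1})+\sqrt\kappa\,\zeta_i,$$
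where the $\zeta_i$ are standard Gaussians, independent of each other and of the states.

**Lemma 3.5** (Lower bound). *Every cycle problem belongs to $\mathcal M_\tau$. At frequency $x$, the curvature is*
$$\mu_x=1-\sum_na_n(1-\eta)^n\cos(2\pi nx).$$
*For every return, frequency, and schedule, some $\theta^*$ gives*
$$\mathbb E\|\bar\theta-\theta^*\|^2\ge\Big(\frac1{B^2}+\frac{\mu_x^2\,T}{d\kappa V(c)}\Big)^{-1}.$$

*Proof.* See Appendix A.2. ∎

Together, the lemmas show that the relevant quantity is $V/\mu^2$. No choice of step sizes or iterate averaging can compensate for a large value of this ratio.

### 3.2 Resonance

The curvature $\mu_x$ is small when $nx$ is close to an integer for every depth $n$ in use. This can happen in two ways. A short depth barely moves along the cycle, while a long depth can complete almost exactly a whole number of turns. The next lemma finds one frequency at which every depth fails in one of these ways. We use $p=4$ for TD learning and $p=2$ for arbitrary algorithms.

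**Lemma 3.6** (Resonance). *Let $p\in\{2,4\}$, and suppose that*
$$\Lambda:=2^{-15}\,\tau^{1/(1-(1-1/p)^k)}\ \ge\ \tau .$$
*For any positive integers $m_1\ge\dots\ge m_k$, there are $x\in\{1/\tau,\dots,(\tau-1)/\tau\}$ and $j\in\{0,\dots,k\}$ such that*
$$\langle m_ix\rangle\le2^{-i}(m_i/\Lambda)^{1/p}\quad\text{for }i\le j,\qquad\quad m_i^{p-1}x^p\le1/\Lambda\quad\text{for }i>j.$$

*Proof.* See Appendix A.3. ∎

The proof uses Dirichlet's box principle with a different precision for each depth. It processes the depths from longest to shortest and stops as soon as the remaining ones are too short to matter.

### 3.3 The Cost of Using $k$ Bootstraps

Define
$$N_k=\tau^{1/(1-(3/4)^k)},\qquad N_\infty=\tau .$$

**Theorem 3.7** (Optimal error with $k$ bootstraps). *For every $k\in\{1,2,\dots,\infty\}$ and $T\ge dB^2/\kappa$,*
$$\inf_{k\text{-bootstrap }c}\ \mathcal E_T(c)\ \asymp\ \min\Big\{B^2,\ \frac{d\kappa}{T}\min(H,N_k)\Big\}.$$
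*The lower bound holds for all $T\ge1$. For $k=\infty$, the upper bound is attained by the $\lambda$-return with $\lambda=\min\{1,(1-1/\tau)/\gamma\}$.*

*Proof.* See Appendices A.4 and A.5. ∎

Reaching a small error $\varepsilon$ therefore takes order $d\kappa\min(H,N_k)/\varepsilon$ trajectories. The hard frequency depends only on the depths. Hence the lower bound persists even if the weights and the schedule are chosen with full knowledge of the chain and the features.

The exponent has a simple informal explanation. At frequency $x$, depth $m$ has signal $\langle mx\rangle^2$ and variance $m$, so it needs about $m/\langle mx\rangle^4$ samples. With a budget of $N$ samples, it handles the frequencies between $(m^3N)^{-1/4}$ and $1/(2m)$. The next depth should therefore be about $m^{3/4}N^{1/4}$. Starting from $m=1$, a total of $k$ depths covers periods up to $N^{1-(3/4)^k}$, and this must reach $\tau$.

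Our construction follows this recipe. For $k=2$, it uses depth $1$ and a depth of order $\tau^{4/7}$, with weight of order $\tau^{-2/7}$ on the latter. Similar grids appear in batched bandits (Perchet et al., 2016; Gao et al., 2019). The difference here is that a long depth also detects most high frequencies. Lemma 3.6 shows that no arithmetic arrangement of the depths can exploit this.

**Corollary 3.8** (Bootstraps needed to match the $\lambda$-return). *Let $H\ge\tau^4$ and $T\ge\max\{dB^2/\kappa,\ d\kappa\tau^4/B^2\}$. The ratio of the best $k$-bootstrap error to the best $\lambda$-return error is of order $\tau^{1/((4/3)^k-1)}$. It stays bounded as $\tau\to\infty$ if and only if $k\ge\log_{4/3}\log\tau-O(1)$.*

*Proof.* By Theorem 3.7, the ratio is of order $N_k/\tau$, whose logarithm is $\log\tau/((4/3)^k-1)$. ∎

### 3.4 Beyond TD Learning

One might hope to avoid resonance with least squares, a second-order optimizer, or a different function approximator. The next result allows any use of the data, provided that the rewards enter only through returns of fixed depths.

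**Theorem 3.9** (Arbitrary algorithms). *Fix depths $n_1<\dots<n_k$. Suppose that for each of $T$ trajectories an algorithm observes all states and features, together with the sums $\sum_{i<n}\gamma^iR_{i+1}$ for $n\in\{n_1,\dots,n_k,\infty\}$. On some problem in $\mathcal M_\tau$, its expected mean squared value error is*
$$\gtrsim\ \min\Big\{B^2,\ \frac{d\kappa}{kT}\min\big(H,\ \tau^{1/(1-2^{-k})}\big)\Big\}.$$

*Proof.* See Appendix A.6. ∎

For long horizons, matching the $\lambda$-return requires $\tau^{1/(2^k-1)}=O(k)$, and hence $k\ge(1-o(1))\log_2\log\tau$. With two depths, every such algorithm loses a factor of order at least $\tau^{1/3}$.

### 3.5 Case Study: Pilar

Pilar has the form $(1-c)G^{(n_1)}+c\,G^{(n_2)}$. In the table of Daley et al. (2024a), $c$ lies between $0.33$ and $0.76$, and $n_2$ is within a factor of two of the imitated $\lambda$-return's effective length. Such balanced weights are far from the best possible for two bootstraps.

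**Proposition 3.10** (Balanced two-bootstrap returns). *Let $n_1<n_2=\tau$ and $H\ge\tau^4$. The return $(1-c)G^{(n_1)}+c\,G^{(n_2)}$ has worst-case error $\mathcal E_T\gtrsim\min\{B^2,\ c^2d\kappa\tau^5/T\}$.*

*Proof.* See Appendix A.7. ∎

For constant $c$, this is worse than one-step TD, which attains order $\tau^4$ by the case $k=1$ of our construction.

The effect is already large at the parameters of Daley et al. (2024a, Figure 2). Table 1 evaluates the formula of Lemma 3.5 for those parameters. At period 4, Pilar has lower variance than the 10-step return, but its ratio $V/\mu_x^2$ is about 280 times larger. Lemmas 3.4 and 3.5 determine the best asymptotic error within a factor of 8, so Pilar provably learns more slowly on this problem. Lower variance at equal contraction modulus improves the upper bound of Daley et al., but need not improve the actual error.

**Table 1.** Returns with contraction modulus approximately $0.99^{10}$, for $\gamma=0.99$ and $\eta\to0$. The last two rows are defined in Section 4 and use $\lambda=0.904$.

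| Return | $V$ | $V/\mu_x^2$ at $x=1/4$ | $V/\mu_x^2$ at $x=1/5$ |
|---|---|---|---|
| 10-step | 9.15 | 2.5 | 1001 |
| Pilar $(n_1,n_2,c)=(4,16,0.515)$ | 6.52 | 713 | 12.6 |
| $\lambda$-return, $\lambda=0.904$ | 5.02 | 4.6 | 4.6 |
| One random depth ($m=0$) | 8.77 | 8.0 | 8.0 |
| Two random depths ($m=10$) | 6.02 | 5.5 | 5.5 |

## 4 Random-Depth Returns

Our lower bounds rely on the same depths being used for every trajectory. This suggests redrawing them. Sampling one geometric depth is a known way to simulate the $\lambda$-return (Bertsekas, 2015), and stratifying that sample gives a two-bootstrap alternative to Pilar.

Let $\lambda\in(0,1)$, let $\Pr(K>i)=\lambda^i$, and fix an integer $m\ge0$. For each trajectory, draw $K_1$ from the law of $K$ given $K\le m$, and draw $K_2$ from its law given $K>m$. Use the target
$$(1-\lambda^m)\,G^{(K_1)}+\lambda^m\,G^{(K_2)}. \tag{5}$$
When $m=0$, only the second term is present.

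**Proposition 4.1** (Random depths avoid resonance). *On every MRP, the target (5) has the same expected update as the $\lambda$-return, and*
$$\mathbb E[V]=\sum_{i<m}\gamma^{2i}(\lambda^i-\lambda^m)+\frac{\lambda^m}{1-\gamma^2\lambda}\ \le\ \frac{2}{1-\gamma^2\lambda^2}.$$
*If $\tau<H$ and $\gamma\lambda=1-1/\tau$, it attains error $\lesssim d\kappa\tau/T$ on $\mathcal M_\tau$ for all $T\ge dB^2/\kappa$.*

*Proof.* See Appendix A.8. ∎

In Table 1, two random depths have lower variance than Pilar. One random depth has nearly the variance of the 10-step return, yet it also avoids both resonances. In this setting, the polynomial advantage of the $\lambda$-return comes from the many depths in its expected update. Averaging them within each sample reduces $V$ by a further factor of at most two.

## 5 Conclusion

We have determined, up to absolute constants, the worst-case error of the best average of $k$ fixed $n$-step returns. Every constant $k$ loses a power of $\tau$ against the $\lambda$-return, while $\log_{4/3}\log\tau$ well-placed depths lose only a constant factor. When only two evaluations are affordable, randomizing their depths closes the gap.

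These results concern realizable on-policy prediction from independent trajectories, and the hard problems are nearly periodic. If every function in the feature span has correlation at most $1/2$ at lag $\tau$, then Lemma 3.4 shows that the $\tau$-step return already attains order $\tau$. Our bounds are therefore compatible with the reported empirical gains of Pilar. We have not optimized the constants or tested the target (5) in deep RL.

Several questions remain. We give no matching upper bound for Theorem 3.9. We also do not treat a single long trajectory, where overlapping returns share their noise and the exponents may differ. Finally, under misspecification the bootstraps contribute noise of their own, which may increase the value of averaging within a sample.

## References

- Bertsekas, D. P. (2015). Lambda-policy iteration: A review and a new implementation. arXiv:1507.01029.
- Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
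- Chen, Z. and Maguluri, S. T. (2026). Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov framework. arXiv:2605.31309.
- Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2021). A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567.
- Daley, B., White, M., and Machado, M. C. (2024a). Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*. arXiv:2402.03903.
- Daley, B., Machado, M. C., and White, M. (2024b). Demystifying the recency heuristic in temporal-difference learning. *RLC*. arXiv:2406.12284.
- Duan, Y. and Wainwright, M. J. (2022). Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899.
- Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
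- Pan, H.-R. and Schölkopf, B. (2026). On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
- Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Watkins, C. J. C. H. (1989). *Learning from Delayed Rewards*. PhD thesis, University of Cambridge.

## Appendix A: Proofs

For a trajectory, define
$$X=\phi(S_0)\Big(\phi(S_0)-\sum_na_n\phi(S_n)\Big)^{\!\top},\qquad \xi=\phi(S_0)\sum_iw_i\delta_i .$$
By (1) and (2), the error $e_t=\theta_t-\theta^*$ satisfies
$$e_{t+1}=(I-\alpha_tX_t)e_t+\alpha_t\xi_t, \tag{6}$$
where the pairs $(X_t,\xi_t)$ are independent copies of $(X,\xi)$.

### A.1 Proof of Lemma 3.4

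The $\delta_i$ are martingale differences, so $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le d\kappa V$.

Fix $e\in\mathbb R^d$ and write $u_n=v_e(S_n)$. Stationarity gives the familiar Dirichlet-form identity (e.g., Ollivier, 2018)
$$e^\top\mathbb E[X]e=(1-\beta)\,\mathbb Eu_0^2+\tfrac12\sum_na_n\,\mathbb E(u_0-u_n)^2 .$$
The quantity $u_0-\sum_na_nu_n=(1-\beta)u_0+\sum_na_n(u_0-u_n)$ is a convex combination. By Jensen's inequality, its second moment is at most $2e^\top\mathbb E[X]e$. Hence $\mathbb E\|Xe\|^2\le4d\,e^\top\mathbb E[X]e$. For random weights, the same bounds follow by conditioning on the weights and averaging.

Since $\alpha_t\le1/(8d)$, equation (6) gives
$$\begin{aligned}\mathbb E[\|e_{t+1}\|^2\mid e_t]&\le\|e_t\|^2-(2\alpha_t-8d\alpha_t^2)\,e_t^\top\mathbb E[X]e_t+2\alpha_t^2d\kappa V\\&\le(1-\alpha_t\mu)\|e_t\|^2+2\alpha_t^2d\kappa V.\end{aligned}$$
Put $y_t=\mathbb E\|e_t\|^2$, $t_0=16d/\mu\ge8$, and $r=t+t_0$, so that $\alpha_t\mu=2/r$. Multiplying by $r(r-1)$ yields
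$$r(r-1)\,y_{t+1}\le(r-1)(r-2)\,y_t+8d\kappa V/\mu^2 .$$
Summing over $t<T$ gives $T^2y_T\le t_0^2B^2+8d\kappa VT/\mu^2$. ∎

### A.2 Proof of Lemma 3.5

**The assumptions hold.** The chain is irreducible and aperiodic, with uniform stationary distribution. Under this distribution the features are independent, have mean zero, and are bounded by $\sqrt2$.

If no redraw occurs in the first $n$ steps from $S_0=s$, then
$$\phi_j(S_0)\phi_j(S_n)=\cos(2\pi nx)+\sin\big(2\pi x(2s_j+n)\big).$$
The sine vanishes identically if $x=1/2$, and otherwise averages to zero over $s_j$. If a redraw occurs, $S_n$ is independent of $S_0$. Therefore
$$\mathbb E[\phi(S_0)\phi(S_n)^\top]=\rho_nI,\qquad\rho_n=(1-\eta)^n\cos(2\pi nx). \tag{7}$$
In particular, the features are orthonormal and $\mathbb E[X]=\mu_xI$.

The function $v_{\theta^*}$ solves the Bellman equation, and $\delta_i=\sqrt\kappa\,\zeta_i$. Thus Assumptions 3.1 and 3.2 hold. For Assumption 3.3, we must bound $\tau^{-2}\sum_{i,l<\tau}\rho_{|i-l|}$. At $\eta=0$, this is the squared modulus of an average of roots of unity, which is zero. Passing to $\eta>0$ changes each term by at most $\eta\tau\le1/8$.

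**The error bound.** Unrolling (6) gives $\bar\theta-\theta^*=-M\theta^*+\sum_{r<T}W_r\xi_r$, where
$$W_r=\alpha_r\sum_{t>r}\omega_t(I-\alpha_{t-1}X_{t-1})\cdots(I-\alpha_{r+1}X_{r+1}),\qquad M=I-\sum_{r<T}W_rX_r .$$
Empty products equal $I$, and the formula for $M$ follows by telescoping. These matrices depend only on the states, and $W_r$ is independent of trajectory $r$. Hence $\mathbb EM=I-\mu_xW$, where $W=\sum_r\mathbb EW_r$.

Given all the states, the $\xi_r$ are independent and centered. Also $\mathbb E[\xi\xi^\top]=\kappa VI$. It follows that
$$\mathbb E\|\bar\theta-\theta^*\|^2=\mathbb E\|M\theta^*\|^2+\kappa V\sum_r\mathbb E\|W_r\|_F^2 .$$
Average over the $d$ choices of $\theta^*$ equal to $B$ times a coordinate vector. By Jensen's inequality and Cauchy–Schwarz, the average error is at least
$$\frac{B^2}d\|I-\mu_xW\|_F^2+\frac{\kappa V}T\|W\|_F^2 .$$
Each of the $d$ diagonal entries contributes at least
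$$\min_{z\in\mathbb R}\Big\{\frac{B^2}{d}(1-\mu_xz)^2+\frac{\kappa V}{T}z^2\Big\}=\Big(\frac d{B^2}+\frac{\mu_x^2T}{\kappa V}\Big)^{-1}.\qquad∎$$

### A.3 Proof of Lemma 3.6

Define
$$b_i=\big\lceil2^i(\Lambda/m_i)^{1/p}\big\rceil,\qquad Q_0=1,\qquad Q_i=b_1\cdots b_i .$$
Let $j\ge0$ be the first index for which either $j=k$ or
$$m_{j+1}^{p-1}(Q_j/\tau)^p\le1/\Lambda. \tag{8}$$

We first show that $Q_j<\tau$. For $1\le i\le j$, condition (8) fails at index $i-1$. This rearranges to
$$(\Lambda/m_i)^{1/p}<(\Lambda Q_{i-1}/\tau)^{1/(p-1)} .$$
The right-hand side is at least one, so $b_i\le2^{i+1}(\Lambda Q_{i-1}/\tau)^{1/(p-1)}$.

Let $\ell_i=\log_2(\Lambda Q_i/\tau)$ and $p'=p/(p-1)$. The last bound gives $\ell_i\le p'\ell_{i-1}+i+1$. Because $p'\ge4/3$, this implies
$$\ell_i+3i+15\le p'\big(\ell_{i-1}+3(i-1)+15\big).$$
Write $N=2^{15}\Lambda$. By the definition of $\Lambda$,
$$\ell_0+15=\log_2(N/\tau)=(p')^{-k}\log_2N.$$
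Iterating $j\le k$ times gives $\ell_j+3j+15\le\log_2N$, that is, $Q_j\le8^{-j}\tau$. Thus $Q_j<\tau$ if $j\ge1$, and $Q_0=1<\tau$ otherwise.

Now divide $[0,1)^j$ into $Q_j$ boxes with side lengths $1/b_1,\dots,1/b_j$. Two of the $Q_j+1$ points
$$(m_iq/\tau\bmod1)_{i\le j},\qquad q=0,\dots,Q_j,$$
lie in the same box. Their difference gives an integer $1\le q\le Q_j$ with $\langle m_iq/\tau\rangle\le1/b_i$ for all $i\le j$. If $j=0$, take $q=1$.

The frequency $x=q/\tau$ satisfies the first conclusion. The second follows from (8), because $x\le Q_j/\tau$ and $m_i\le m_{j+1}$ for $i>j$. ∎

### A.4 Proof of Theorem 3.7: Lower Bound

Write $V=V(c)$. By Lemma 3.5, it suffices to find a frequency with $\mu_x^2\lesssim V/\min(H,N_k)$.

**Step 1: The variance limits the weights.** We have $w_i\ge\sum_{n>i}a_n$. For any nondecreasing $F$ with $F(0)=0$, exchanging sums and applying Cauchy–Schwarz gives
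$$\sum_na_nF(n)\le\sum_iw_i\big(F(i+1)-F(i)\big)\le\Big(V\sum_i\big(F(i+1)-F(i)\big)^2\Big)^{1/2}.$$
Taking $F(n)$ to be $\min(n,m)$, $\min(n,m)^2$, and $1-(1-\eta)^n$ in turn yields
$$a_m\le\sqrt{V/m},\qquad\sum_na_n\min(n,m)^2\le2\sqrt{Vm^3},\qquad\sum_na_n\big(1-(1-\eta)^n\big)\le\sqrt{V\eta}. \tag{9}$$
Similarly, with $\gamma^\infty=0$,
$$1-\beta\le\sum_{n\le\infty}c_n(1-\gamma^{2n})=(1-\gamma^2)\sum_i\gamma^iw_i\le\sqrt{(1-\gamma^2)V}\le\sqrt{2V/H}.$$
Now $\mu_x=1-\beta+\sum_na_n(1-\rho_n)$, and $1-\rho_n\le[1-(1-\eta)^n]+[1-\cos(2\pi nx)]$. Using (3) and $\eta\le\tau^{-4}\le1/N_k$, we obtain
$$0<\mu_x\le\sqrt{2V/H}+\sqrt{V/N_k}+2\pi^2\sum_na_n\langle nx\rangle^2. \tag{10}$$

**Step 2: Choosing the frequency.** Let $\Lambda=2^{-15}N_k$. If $\Lambda<\tau$, which includes the case $k=\infty$, take $x=1/\tau$. Then $\langle nx\rangle\le\min(n,\tau)/\tau$, so (9) gives
$$\sum_na_n\langle nx\rangle^2\le2\sqrt{V/\tau}\le2\sqrt{V/\Lambda}.$$

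If $\Lambda\ge\tau$, list the depths as $m_1>\dots>m_k$, adding depths of weight zero if necessary. Take $x$ and $j$ from Lemma 3.6 with $p=4$. By (9), the long depths contribute
$$\sum_{i\le j}a_{m_i}\langle m_ix\rangle^2\le\sum_{i\le j}\sqrt{V/m_i}\;4^{-i}\sqrt{m_i/\Lambda}\le\tfrac13\sqrt{V/\Lambda}.$$
The short depths, if there are any, contribute
$$\sum_{i>j}a_{m_i}\langle m_ix\rangle^2\le x^2\sum_{i>j}a_{m_i}m_i^2\le2\sqrt{Vm_{j+1}^3x^4}\le2\sqrt{V/\Lambda}.$$

In both cases, the last sum in (10) is at most $3\sqrt{V/\Lambda}$. Hence $\mu_x^2\lesssim V/\min(H,N_k)$. ∎

### A.5 Proof of Theorem 3.7: Upper Bound

Zero step sizes give error at most $B^2$. For $T\ge dB^2/\kappa$, Lemma 3.4 and $V\ge1$ give error at most $264\,d\kappa V/(\mu^2T)$. It therefore suffices to find a return with a curvature bound $\mu$, valid on all of $\mathcal M_\tau$, such that $V/\mu^2\lesssim\min(H,N_k)$.

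If $H\le N_k$, the Monte Carlo return has $V\le H$ and curvature one. We assume from now on that $N_k<H$, and hence $\tau<H$.

**Step 1: Spectral form of Assumption 3.3.** Fix a unit vector $e$. Herglotz's theorem states that a real stationary sequence with second moment one has correlations of the form
$$\mathbb E[v_e(S_0)v_e(S_n)]=\int\cos(2\pi nx)\,d\nu(x)$$
for some probability measure $\nu$ on $[0,1/2]$. Assumption 3.3 says that
$$\int\frac1{\tau^2}\sum_{i,l<\tau}\big(1-\cos(2\pi(i-l)x)\big)\,d\nu(x)\ge\frac12 .$$
The integrand is one minus a squared modulus, so it is at most $1$. By (3), it is also at most $2\pi^2x^2(\tau^2-1)/6\le4\tau^2x^2$. Therefore
$$\int\min(1,4\tau^2x^2)\,d\nu(x)\ge\tfrac12. \tag{11}$$

**Step 2: The $\lambda$-return.** Put $\sigma=\gamma\lambda=1-1/\tau\in[1/2,\gamma)$. Then $V=1/(1-\sigma^2)\le\tau$ and $a_n=(\gamma-\sigma)\sigma^{n-1}$. Let $y=1-\cos(2\pi x)\ge8x^2$. Summing the geometric series gives
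$$1-\sum_na_n\cos(2\pi nx)=\frac{(1-\gamma)(1-\sigma)+(\gamma+\sigma)y}{(1-\sigma)^2+2\sigma y}\ge\frac{2\sigma y}{\tau^{-2}+2\sigma y}\ge\tfrac12\min(1,4\tau^2x^2).$$
By (4) and (11), the curvature is at least $1/4$. This settles $k=\infty$.

**Step 3: A $k$-bootstrap return.** Let $L=\lceil\log_2\tau\rceil$ and $r=\log_2(N_k/\tau)=\log_2\tau/((4/3)^k-1)$. Define
$$g_i=i+\big\lceil r\big((4/3)^i-1\big)\big\rceil,\qquad m_i=2^{\max(L-g_i,\,0)} .$$
The $g_i$ increase strictly from $g_0=0$ to $g_k=k+L$. Let $k'\le k$ be the first index with $m_{k'}=1$. Then
$$m_0\ge\tau>m_1>\dots>m_{k'}=1.$$
We use the depths $m_1,\dots,m_{k'}$ with weights
$$c_{m_i}=b_i^2/Z,\qquad b_i=m_{i-1}/m_i,\qquad Z=\sum_{i=1}^{k'}b_i^2 .$$

*Variance.* The definition of $g_i$ gives $3g_i-4g_{i-1}\le r+7-i$. For $1\le i\le k'$, it follows that
$$b_i^4m_i=m_{i-1}^4/m_i^3\le2^{L+3g_i-4g_{i-1}}\le2^{8-i}N_k .$$
By the triangle inequality in $\ell^2$,
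$$\sqrt V\le\sum_ic_{m_i}\sqrt{m_i}\le\frac{16\sqrt{N_k}}Z\sum_{i\ge1}2^{-i/2}\le\frac{39\sqrt{N_k}}{Z}.$$

*Curvature.* For $x\in[0,1/2]$, let $i\ge1$ be the first index with $m_ix\le1/2$. It exists because $m_{k'}=1$. Then $b_i\langle m_ix\rangle=m_{i-1}x$. This exceeds $1/2$ if $i>1$, and is at least $\tau x$ if $i=1$. By (3),
$$\sum_{l=1}^{k'}b_l^2\big(1-\cos(2\pi m_lx)\big)\ge2\min(1,4\tau^2x^2).$$
Every depth is at most $H-1$, so $\gamma^{m_l}\ge(1-1/H)^{H-1}\ge1/3$. The expression minimized in (4) is at least $\sum_na_n\int(1-\cos(2\pi nx))\,d\nu$. By (11), the curvature is therefore at least $\mu=1/(3Z)$.

Combining the two bounds gives $V/\mu^2\le117^2N_k$. ∎

### A.6 Proof of Theorem 3.9

We use cycle problems. Projecting the algorithm's output onto the feature span cannot increase its error, so we may assume that it outputs a parameter vector.

Set $n_0=0$, $m_j=n_j-n_{j-1}$, and $\Gamma(m)=\sum_{i<m}\gamma^{2i}$. Take differences of the observed reward sums and rescale them. Given the states, this invertible transformation produces $k+1$ independent Gaussians:

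- For $j\le k$, the $j$-th has mean $v_{\theta^*}(S_{n_{j-1}})-\gamma^{m_j}v_{\theta^*}(S_{n_j})$ and variance $\kappa\Gamma(m_j)$.
- The last has mean $v_{\theta^*}(S_{n_k})$ and variance $\kappa/(1-\gamma^2)$.

The law of the states does not depend on $\theta^*$. By (7), the Kullback–Leibler divergence between the data under parameters $\theta$ and $\theta'$ is $TJ\|\theta-\theta'\|^2/(2\kappa)$, where
$$J=1-\gamma^2+\sum_{j=1}^k\frac{(1-\gamma^{m_j})^2+2\gamma^{m_j}(1-\rho_{m_j})}{\Gamma(m_j)} .$$
We have $(1-\gamma^m)^2/\Gamma(m)\le1-\gamma^2\le2/H$ and $1-\rho_m\le\eta m+2\pi^2\langle mx\rangle^2$. The arithmetic–geometric mean inequality gives $\Gamma(m)\ge m\gamma^{m-1}$. Hence
$$J\le\frac{2(k+1)}H+2k\eta+4\pi^2\sum_{j=1}^k\frac{\langle m_jx\rangle^2}{m_j}.$$

Let $N=\tau^{1/(1-2^{-k})}\le\tau^2$ and $\Lambda=2^{-15}N$. If $\Lambda\ge\tau$, apply Lemma 3.6 with $p=2$ to the sorted gaps $m_j$. Either of its conclusions gives $\langle m_jx\rangle^2/m_j\le1/\Lambda$. If $\Lambda<\tau$, take $x=1/\tau$, for which $\langle m_jx\rangle^2/m_j\le x\le1/\Lambda$. In both cases,
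$$J\lesssim k/\min(H,N).$$

We finish with Assouad's argument (Tsybakov, 2009). Draw $\theta^*$ uniformly from $\{-\epsilon,\epsilon\}^d$, where $\epsilon^2=\min\{B^2/d,\ \kappa/(4TJ)\}$. Two parameters that differ in one coordinate have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The output therefore has the wrong sign in each coordinate with probability at least $1/4$. Its expected squared error is at least $d\epsilon^2/4$, which is the claimed bound. ∎

### A.7 Proof of Proposition 3.10

Choose $q\in\{1,\dots,\tau-1\}$ with $qn_1\equiv0$ or $1\pmod\tau$. If $\gcd(n_1,\tau)=1$, take the inverse of $n_1$. Otherwise, take $q=\tau/\gcd(n_1,\tau)$.

At $x=q/\tau$, we have $\langle n_2x\rangle=0$ and $\langle n_1x\rangle\le1/\tau$. Since $1-\beta\le1-\gamma^\tau\le\tau/H$,
$$\mu_x\le\tau/H+\eta\tau+2\pi^2/\tau^2\le21/\tau^2 .$$
Also $V\ge c^2\tau\gamma^{2\tau}\ge c^2\tau(1-2\tau/H)\ge c^2\tau/2$. Lemma 3.5 completes the proof. ∎

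### A.8 Proof of Proposition 4.1

The expected weight of depth $n$ is $\Pr(K=n)=(1-\lambda)\lambda^{n-1}$. The expected update is linear in the weights, so it equals that of the $\lambda$-return. In particular, $\mathbb Eh_i=\lambda^i$.

For $i<m$, we have $h_i\in\{\lambda^m,1\}$, so $\mathbb Eh_i^2=(1+\lambda^m)\lambda^i-\lambda^m$. For $i\ge m$, we have $h_i\in\{0,\lambda^m\}$, so $\mathbb Eh_i^2=\lambda^{m+i}$. Summing against $\gamma^{2i}$ gives the stated formula.

Since $h_i^2\le h_i$,
$$\mathbb E[V]\le\frac1{1-\gamma^2\lambda}\le\frac1{1-\gamma\lambda}\le\frac2{1-\gamma^2\lambda^2}.$$
When $\gamma\lambda=1-1/\tau$, this shows that $\mathbb E[V]\le\tau$. Step 2 of Appendix A.5 gives curvature at least $1/4$, and Lemma 3.4 gives the error bound. ∎
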